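# FLOW CONTROL WITH SEVERAL SOURCES: STOCHASTIC APPROXIMATIONS TOLERATE TWO SOURCES PER TIME SCALE, BUT NOT ALWAYS THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Makowski showed that a source feeding a discrete $M|M|1$ queue can learn the bias of its threshold policy by a Stochastic Approximation driven by its backlog. Here several sources share the queue. Each applies its own threshold to the total queue size and runs the same recursion on its own backlog. The backlog budgets are assumed attainable, and any two step size sequences are assumed either proportional or of different orders. If no three sources have proportional step sizes, the biases and the average costs are shown to converge almost surely to their targets. This cannot be improved. For any three gains and any offered load above one, a three-source system is constructed in which the biases almost surely have no limit and a backlog constraint is violated, whatever the common step size sequence and the initial condition. The example has large thresholds, and the violation is small.

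## 1. Introduction

Consider $K$ sources that feed one discrete-time $M|M|1$ queue, served in order of arrival. Source $i$ regulates its traffic by a threshold policy $(L_i,\eta_i)$. Its customers enter when the queue holds fewer than $L_i$ customers, enter with probability $\eta_i$ when it holds exactly $L_i$, and are lost otherwise. The source wants the long-run average number of its own customers in the queue to equal a budget $V_i$. It knows $L_i$, but not the arrival and service rates, and so cannot compute the bias $\eta_i$ that meets the budget.

For $K=1$, Ma and Makowski [9] solved this problem with a recursion that lowers the bias when the backlog exceeds the budget and raises it otherwise. They proved that the bias converges almost surely and that the long-run costs are those of the desired policy. They also suggested that their method would serve in related situations. The recursion uses only what a source can measure by itself, so it is natural to let every source run a copy of it. This paper determines how far the two convergence theorems of [9] survive.

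The static problem causes no difficulty. For every $K$, each backlog increases with its own bias, and attainable budgets determine the biases uniquely. The dynamics depend on how many sources adapt on the same *time scale*, that is, with proportional step sizes. With at most two sources per time scale, both theorems remain valid. With three, both can fail, even if the three sources use identical step sizes. No choice of constant gains avoids this for all systems.

Vector versions of the algorithm of [9] were studied in [10], under a stability assumption on the limiting ODE. In a fluid model, Mo and Walrand [12] proved that window controls which regulate each source's own backlog converge for any number of sources. Oscillations of flow controls are known in networks of queues [1]. An admission loop and a resource allocation loop can also destabilize each other [5,15], through a Jacobian with negative determinant. That mechanism is excluded here by Lemma 4.2. The present example has one queue, no feedback delay, a unique equilibrium, and controllers of a single type. In game theory, three learners can cycle [2], and Leslie and Collins [8] used the separated time scales of [3] to remove such cycles. Neither the example given here nor the exact criterion appears in these works.

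The paper proceeds as follows. Section 2 gives the model and Section 3 the results. The static problem is treated in Section 4, and convergence in Section 5. The example is built in Section 6 and analyzed in Sections 7-8. Section 9 contains some remarks.

A word on notation: $\bar x=1-x$, $[x]_0^1=0\vee(x\wedge1)$, and $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Model

Fix rates $\lambda_i>0$ with $\lambda:=\sum_i\lambda_i<1$ and $0<\mu<1$, and thresholds $L_i$ in $\mathbb N$ with maximum $L$. In each slot at most one customer arrives, from source $i$ with probability $\lambda_i$. If the queue is non-empty at the start of the slot, its oldest customer leaves with probability $\mu$. An arrival from source $i$, in a slot that starts with $x$ customers, joins the tail of the queue with probability

$$f_i(x)=1[x<L_i]+\eta_i1[x=L_i].\tag{2.1}$$

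All these draws are made independently. For $K=1$ this is the model of [9].

The state $Y(n)$ is the word that lists the sources of the customers present at time $n$. Its length is $X(n)$, and $X_i(n)$ of its letters equal $i$. The initial word is arbitrary but fixed, so $Y(n)$ stays in the finite set $\mathcal Y$ of words of length at most $X(0)\vee(L+1)$.

For fixed $\eta$ in $[0,1]^K$, the process $Y$ is a Markov chain whose transition matrix $P^\eta$ is affine in $\eta$. The empty word can be reached from every word. Hence the invariant law and the normalized solutions of the Poisson equation are unique and smooth in $\eta$. Write $J^\phi(\eta)$ for the stationary mean of $\phi:\mathcal Y\to\mathbb R$, and $N_i(\eta)$ for that of $X_i$.

The length $X$ is a birth and death chain. Its invariant law $\pi=\pi^\eta$ lives on $\{0,\dots,L+1\}$ and is positive on $\{0,\dots,L\}$. Let $m(x):=\pi(x)\sum_i\lambda_if_i(x)$ be the rate of admissions at level $x$. With $\bar\mu_0:=1$ and $\bar\mu_x:=\bar\mu$ for $x\ge1$, the balance equations read

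$$\pi(x+1)-m(x+1)=\frac{\bar\mu_x}{\mu}\,m(x).\tag{2.2}$$

A customer admitted at level $x$ stays on average $d(x):=(x+1-\mu1[x>0])/\mu$ slots. The function $d$ is strictly increasing, and Little's formula gives

$$N_i(\eta)=\lambda_i\sum_x\pi(x)f_i(x)d(x).\tag{2.3}$$

## 3. Problem statement and main results

Starting from any $\eta(0)$ in $[0,1]^K$, source $i$ uses the bias $\eta_i(n)$ in slot $n$, where

$$\eta_i(n+1)=\Big[\eta_i(n)+a_i(n)\big(V_i-X_i(n+1)\big)\Big]_0^1.\tag{3.1}$$

For $K=1$ this is the recursion (4.3) of [9]. The following assumptions are used.

**(A1):** *The budgets are attainable: $V=N(\eta^*)$ for some $\eta^*$ in $[0,1]^K$.*

**(A2):** *Each sequence $\{a_i(n)\}$ is admissible, meaning that it is positive, non-increasing and square summable, with infinite sum.*

**(A3):** *Each ratio $a_i(n)/a_j(n)$ is constant, or tends to $0$, or tends to $\infty$.*

The point $\eta^*$ is unique by Lemma 4.3. A *time scale* is a maximal set of sources with proportional step sizes. Under (A3) the time scales are totally ordered, the faster ones having the larger steps.

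**Theorem 3.1** *Assume (A1)-(A3). If every time scale contains at most two sources, then almost surely $\eta(n)\to\eta^*$ and*

$$\lim_n\frac1n\sum_{t=1}^n\phi(Y(t))=J^\phi(\eta^*)\tag{3.2}$$

*for every $\phi:\mathcal Y\to\mathbb R$. In particular, every source meets its budget.*

**Theorem 3.2** *Let $\gamma_1,\gamma_2,\gamma_3>0$ and $R>1$. There exist a three-source system with $\lambda/\mu=R$, a point $\eta^*$ in $(0,1)^3$ and a constant $c>0$ with the following property. Let $V=N(\eta^*)$ and $a_i(n)=\gamma_ia_n$, where $\{a_n\}$ is any admissible sequence. Then, for every initial condition, almost surely $\{\eta(n)\}$ has no limit,*

$$\liminf_n|\eta(n)-\eta^*|\ge c,\tag{3.3}$$

*and*

$$\limsup_n\frac1n\sum_{t=1}^nX(t)\ge V_1+V_2+V_3+c.\tag{3.4}$$

*The bound (3.4) also holds with $X(t)$ replaced by its expectation.*

The last assertion shows that some source violates its constraint in the sense of [9, (4.2)]. Together the two theorems give an exact criterion.

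**Corollary 3.3** *Fix $K$ and step sizes satisfying (A2)-(A3). The convergence $\eta(n)\to\eta^*$ holds almost surely for all rates, thresholds, attainable budgets and initial conditions if and only if no time scale contains three or more sources.*

**Proof:** Sufficiency is Theorem 3.1. For necessity, apply Theorem 3.2 to three sources of one time scale. Give every other source a small arrival rate, no initial customers, and $L_i=V_i=\eta_i(0)=0$. These sources never admit a customer. □

For instance, if $a_i(n)=\gamma_i(n+1)^{-s_i}$ with $\frac12<s_i\le1$, the criterion is that no exponent be used by three sources.

## 4. Properties of threshold policies

Let $D(\eta)$ be the Jacobian matrix $(\partial N_i/\partial\eta_j)$. The first lemma is the classical comparison of two policies through the Poisson equation.

**Lemma 4.1** *For $\eta,\eta'$ in $[0,1]^K$,*

$$N(\eta')-N(\eta)=D(\eta)y,\qquad y_j:=\frac{\pi^{\eta'}(L_j)}{\pi^\eta(L_j)}(\eta'_j-\eta_j).\tag{4.1}$$

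**Proof:** Let $Q^\eta$ be the transition matrix of $X$, put $r_i^\eta:=\lambda_if_id$, and let $g_i$ solve $r_i^\eta+Q^\eta g_i-g_i=N_i(\eta)$. By (2.3), $N_i(\eta')-N_i(\eta)$ is the mean under $\pi^{\eta'}$ of

$$r_i^{\eta'}-r_i^\eta+(Q^{\eta'}-Q^\eta)g_i.$$

This function has the form $\sum_j\Delta_{ij}(\eta'_j-\eta_j)1[x=L_j]$, with $\Delta$ independent of $\eta'$. Letting $\eta'\to\eta$ gives $D_{ij}(\eta)=\Delta_{ij}\pi^\eta(L_j)$. □

The next lemma says that $D(\eta)$ is a P-matrix in the sense of [6].

**Lemma 4.2** *For every $\eta$ and every $v\ne0$ in $\mathbb R^K$, there is an $i$ with $v_i(D(\eta)v)_i>0$. In particular $D_{ii}(\eta)>0$ for all $i$.*

**Proof:** Let a dot denote the derivative in the direction $v$, and suppose that $v_i\dot N_i\le0$ for all $i$. Replacing $v$ by $-v$ if needed, assume $\dot\pi(0)\ge\dot m(0)$. Put

$$F(x):=\sum_{y\le x}d(y)\dot\pi(y),\qquad B(x):=\sum_{y\le x}d(y)\dot m(y),$$

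with $F(-1)=B(-1)=0$. The relations (2.1)-(2.3) give

$$\dot N_i=\lambda_i\big[\bar\eta_iF(L_i-1)+\eta_iF(L_i)+d(L_i)\pi(L_i)v_i\big],\tag{4.2}$$

$$B(x)=\sum_{i:L_i>x}\lambda_iF(x)+\sum_{i:L_i\le x}\dot N_i,\tag{4.3}$$

$$F(x)-B(x)=d(0)\big(\dot\pi(0)-\dot m(0)\big)+\sum_{y<x}\frac{\bar\mu_yd(y+1)}{\mu d(y)}\big(B(y)-B(y-1)\big).\tag{4.4}$$

The claim is that, for every $x$, the numbers $F(x)$, $B(x)$ and all $\dot N_i$ with $L_i\le x$ are non-negative. Assume this at the levels below $x$. The coefficients in the sum in (4.4) are positive and non-increasing in $y$, so summation by parts gives $F(x)\ge B(x)$.

Let $L_i=x$. If $v_i<0$, then $\dot N_i\ge0$. If $v_i\ge0$, then $\dot N_i\ge\lambda_i\eta_iF(x)$ by (4.2). In both cases $\dot N_i\ge\lambda_i(F(x)\wedge0)$. By (4.3),

$$F(x)\ge B(x)\ge\lambda\,(F(x)\wedge0).$$

Since $\lambda<1$, this forces $F(x)\ge0$, and the claim follows at level $x$.

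Summation by parts now gives

$$0=\sum_x\dot\pi(x)=\sum_{x\le L}F(x)\Big(\frac1{d(x)}-\frac1{d(x+1)}\Big)+\frac{F(L+1)}{d(L+1)}.$$

Hence $F\equiv0$. By (4.2), $v_i\dot N_i$ is then a positive multiple of $v_i^2$, so $v=0$. □

**Lemma 4.3** *There is a $c>0$ such that, for all $\eta,\eta'$ in $[0,1]^K$,*

$$\max_i\,(\eta'_i-\eta_i)\big(N_i(\eta')-N_i(\eta)\big)\ge c|\eta'-\eta|^2.\tag{4.5}$$

**Proof:** Lemma 4.2 and compactness give $\max_iy_i(D(\eta)y)_i\ge c|y|^2$ for all $\eta$ and $y$. The ratios in (4.1) are bounded away from $0$ and $\infty$. □

## 5. A general convergence result

The noise is handled by the decomposition of Métivier and Priouret [11], as in [9].

**Lemma 5.1** *Assume (A2). For every admissible $\{b_n\}$ and every $\phi$, the series $\sum_nb_n\big(\phi(Y(n+1))-J^\phi(\eta(n))\big)$ converges almost surely.*

**Proof:** Let $h^\eta-P^\eta h^\eta=\phi-J^\phi(\eta)$. Put

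$$\xi(n+1):=h^{\eta(n)}(Y(n+1))-P^{\eta(n)}h^{\eta(n)}(Y(n)),\qquad e(n):=b_nP^{\eta(n)}h^{\eta(n)}(Y(n)).$$

The $\xi(n)$ are bounded martingale differences, and $e(n)=O(b_n)$. By smoothness in $\eta$, the $n$th term of the series equals

$$b_n\xi(n+1)+e(n)-e(n+1)+O\Big(b_n-b_{n+1}+b_n\sum_ja_j(n)\Big).\tag{5.1}$$

The martingale part is bounded in $L^2$, and the remainders are summable. □

Let $G:[0,1]^k\to\mathbb R^k$ be Lipschitz. Put $v_i^G(x):=0$ if $x_i=0$ and $G_i(x)>0$, or if $x_i=1$ and $G_i(x)<0$. Put $v_i^G(x):=-G_i(x)$ otherwise. The point $x$ is *at rest in coordinate $i$* if $v^G_i(x)=0$, or equivalently if

$$(s-x_i)G_i(x)\ge0\quad\text{for all }s\text{ in }[0,1].\tag{5.2}$$

A point at rest in all coordinates exists, by Brouwer's theorem applied to $x\mapsto([x_i-G_i(x)]_0^1)_i$.

A *complete solution* for $G$ is a Lipschitz path $x:\mathbb R\to[0,1]^k$ with $\dot x=v^G(x)$ almost everywhere. Since $\langle x-x',v^G(x)-v^G(x')\rangle\le C|x-x'|^2$, two solutions that meet coincide afterwards.

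Now let $I$ be a time scale, with $a_i(n)=\gamma_ia_n$ for $i$ in $I$, and let $S$ be the set of faster sources. Put $t_n:=\sum_{k<n}a_k$, and interpolate linearly the values $\eta_{S^c}(n)$ at the times $t_n$. A *limit path* is a limit, uniform on compact subsets of $\mathbb R$, of left shifts of this interpolation by times tending to infinity. The next lemma is the argument of Kushner and Clark [7].

**Lemma 5.2** *The following holds almost surely. Every sequence of shifts tending to infinity has a subsequence that yields a limit path. On it the coordinates slower than $I$ equal a constant $\hat\eta$. Suppose that $S$ is empty, or that $\eta_S(n)-\Psi(\eta_{S^c}(n))\to0$ for a Lipschitz map $\Psi$. Then the coordinates in $I$ form a complete solution for*

$$G_i(x)=\gamma_i\big(N_i(\Psi(x,\hat\eta),x,\hat\eta)-V_i\big),\qquad i\in I.\tag{5.3}$$

**Proof:** The increments are $O(a_n)$ in $I$ and $o(a_n)$ in the slower coordinates. The first two assertions follow from the Arzelà-Ascoli theorem.

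Let $x(\cdot)$ be the limit in $I$. On a compact interval where $x_i<1$, the upper truncation in (3.1) is eventually inactive. Lemma 5.1 then gives $x_i(t)-x_i(s)\ge-\int_s^tG_i(x)$ for $s<t$ in that interval. The reverse inequality holds where $x_i>0$. Finally, $\dot x_i=0$ almost everywhere on the set where $x_i$ is $0$ or $1$. These three facts give $\dot x=v^G(x)$ almost everywhere. □

The number two enters through the following result. Its proof adapts the area argument of Bendixson and Olech [13] to a Lipschitz field with truncation.

**Theorem 5.3** *Let $k\le2$, and let $G$ be Lipschitz on $[0,1]^k$ with*

$$\max_i\,(x'_i-x_i)\big(G_i(x')-G_i(x)\big)\ge c|x'-x|^2\tag{5.4}$$

*for all $x,x'$. Then $G$ has exactly one rest point $x^*$, and the only complete solution is the constant $x^*$.*

**Proof:** If $k=1$, add a coordinate with $G_2(x)=x_2$. So let $k=2$, and let $x^*$ be a rest point. By (5.2) and (5.4), each $p$ has a coordinate $i$ with $(p_i-x_i^*)G_i(p)\ge c|p-x^*|^2$. This coordinate is driven towards $x_i^*$, so it is not truncated. Uniqueness follows, together with this property:

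**(P):** *If $|p-x^*|\ge\delta'>0$, then on a disc about $p$ one component of $v^G$ has constant sign and modulus at least $c_1>0$. The radius of the disc and $c_1$ depend only on $\delta'$.*

Let $x(\cdot)$ be a complete solution other than $x^*$. There is then a circle, with centre $z$ and radius $\delta>0$, which avoids $x^*$ and has the following property. For every small $\epsilon$, the solution meets this circle between two visits to the closed $\epsilon$-disc about $z$. Indeed, if $x(t)\to x^*$ in both time directions, take $z=x^*$. Otherwise let $z\neq x^*$ be an accumulation point as $t\to\infty$ or $t\to-\infty$. By (P), the solution can stay in a small disc about $z$ only for a bounded time.

Take an arc of the solution that meets the circle at a point $p$, has both ends on the boundary of the $\epsilon$-disc, and otherwise stays outside that disc. By forward uniqueness the arc is simple, except that its ends may coincide. Closing it with a chord gives a rectifiable Jordan curve, whose interior $\Omega$ lies in the square. Green's formula holds for Lipschitz fields on such a curve, by mollification. It yields two incompatible bounds on the area $|\Omega|$.

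First, let $v_i^h(x):=([x_i-hG_i(x)]_0^1-x_i)/h$. This is the median of $-x_i/h$, $-G_i(x)$ and $\bar x_i/h$. By (5.4), $\partial_iG_i\ge c$ almost everywhere, so $\operatorname{div}v^h\le-2c$ for small $h$. As $h\downarrow0$, $v^h\to v^G$ pointwise and boundedly. The flux of $v^h$ across the arc therefore tends to zero, while its flux across the chord is at most $2\epsilon\sup|G|$ in modulus. Hence $|\Omega|\le C\epsilon$.

Second, fix $\varrho<\delta/2$ such that (P) holds on the $\varrho$-disc about every point of the circle. Let $i$ be the component that (P) provides at $p$, and put $\varphi(x):=(\varrho-|x-p|)^+$. For $\epsilon<\delta/2$, $\varphi$ vanishes on the chord. Since $|\nabla\varphi|\le1$,

$$|\Omega|\ge\Big|\oint\varphi\,dx_i\Big|\ge c_1\int_{\rm arc}\varphi(x(t))\,dt\ge\frac{c_1\varrho^2}{4\sup|G|}.$$

The two bounds contradict each other for small $\epsilon$. □

**A proof of Theorem 3.1**

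Rest is understood here with respect to $N-V$. Suppose $\eta\ne\eta'$ are both at rest in all coordinates of a set $S$. By (5.2), the terms of (4.5) with $i$ in $S$ are non-positive. Hence

$$c|\eta'-\eta|^2\le\max_{i\notin S}(\eta'_i-\eta_i)\big(N_i(\eta')-N_i(\eta)\big)\le C|\eta'_{S^c}-\eta_{S^c}|\,|\eta'-\eta|.\tag{5.5}$$

So for each $\eta_{S^c}$ exactly one value $\eta_S=\Psi(\eta_{S^c})$ is at rest in $S$, and $\Psi$ is Lipschitz. The first inequality in (5.5) also shows that the field (5.3) satisfies (5.4).

Take the time scales in order, starting with the fastest. Suppose that every limit point of $\{\eta(n)\}$ is at rest in the set $S$ of sources faster than $I$. Then $\eta_S(n)-\Psi(\eta_{S^c}(n))\to0$. By Lemma 5.2 and Theorem 5.3, every limit point is also at rest in $I$.

In the end every limit point is at rest in all coordinates, and so equals $\eta^*$ by (4.5) and (5.2). The limit (3.2) follows from Lemma 5.1 with $b_n=1/(n+1)$ and Kronecker's lemma. □

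## 6. An unstable system with three sources

Let $K=3$ and $\Gamma:=\operatorname{diag}(\gamma_1,\gamma_2,\gamma_3)$, and write $D:=D(0)$. The example needs two properties.

**(E1):** *The numbers $D_{21}$, $D_{31}$, $D_{22}+D_{32}$ and $D_{23}+D_{33}$ are positive.*

**(E2):** *The matrix $\Gamma D$ has one positive eigenvalue and two non-real eigenvalues with negative real part.*

The idea is as follows. Source 1 keeps the queue filled up to $L_1$, but receives only the little capacity that the others leave. Raising its bias lengthens all waits. Source 2 reacts by rejecting more, which frees capacity and raises the backlog of source 1, so that source 1 lowers its bias. This loop oscillates with little damping. Source 3 reacts too, and its rejections raise the backlog of source 2. This adds a lagged reaction that outweighs the damping.

**Lemma 6.1** *For every $\Gamma$ and $R>1$, some system with $\lambda/\mu=R$ and $1\le L_1<L_2<L_3$ satisfies (E1)-(E2).*

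**Proof:** Put $\lambda_i=\mu\rho_i$ and $\rho(x):=\sum_i\rho_if_i(x)$. For fixed loads $\rho_i$ and thresholds, (2.2)-(2.3) depend smoothly on $(\mu,\eta)$ up to $\mu=0$, where they become

$$\pi(x+1)=\rho(x)\pi(x),\qquad N_i=\sum_x\pi(x)r_i(x),\qquad r_i(x):=\rho_if_i(x)(x+1).$$

The conditions (E1)-(E2) are open. It therefore suffices to verify them at $\mu=0$ and then take $\mu$ small.

Let $w(x):=\pi(x)/\pi(L_1)$ and $W:=\sum_xw(x)$. For $x>L_j$, let $w_j(x):=\prod_{L_j<y<x}\rho(y)$. Differentiation gives

$$WD_{ij}=\rho_jw(L_j)H_{ij},\qquad H_{ij}:=1[i=j](L_j+1)+\sum_{x>L_j}\big(r_i(x)-N_i\big)w_j(x).\tag{6.1}$$

*The parameters.* Choose $p$ in $(0,1)$, an integer $\nu\ge1$ and $\omega>0$ such that, with $\theta:=p^\nu$,

$$\Big(\gamma_2+\gamma_3p+\frac{\gamma_1R}{\omega\bar p\theta}\Big)\big(\gamma_2\bar p+\gamma_3p\theta\big)<\gamma_2\gamma_3p.\tag{6.2}$$

This is achieved by taking $p$ near 1, then $\nu$ large, then $\omega$ large. For $\Gamma$ the identity, the values $p=3/4$, $\nu=7$ and $\omega=500R$ make the left side less than $0.64$.

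For a large integer $k$, put $\ell:=\lfloor k\log(k^2/\omega)\rfloor$ and

$$(\rho_1,\rho_2,\rho_3)=\Big(R-1+\frac1k,\ \bar p-\frac1k,\ p\Big),\qquad(L_1,L_2,L_3)=(k^2,\ k^2+\ell,\ k^2+\ell+\nu).$$

Let $s:=1-1/k$ and $q:=s^\ell$, so that $k^2q\to\omega$. At $\eta=0$,

$$w(L_1-j)=R^{-j},\qquad w(L_1+j)=s^j,\qquad w(L_2+j)=qp^j,$$

for $0\le j\le L_1$, $0\le j\le\ell$ and $0\le j\le\nu$, respectively. All limits below are taken as $k\to\infty$, and terms exponentially small in $k^2$ are omitted.

Since $\ell/k\to\infty$, we have $W\sim k$, and the mean queue size is $\mathcal N=L_1+k+o(k)$. Also $\pi(X\ge L_2)=O(k^{-3})$. Hence

$$N_i=\rho_i\big(L_1+k+o(k)\big),\qquad i=2,3.\tag{6.3}$$

*The first column.* Let $W_+:=\sum_{x>L_1}w_1(x)=k+O(1/k)$. Since $(R-1)s=\rho_1-R/k$,

$$(R-1)W=R+(R-1)sW_+=\rho_1W_++O(k^{-2}).$$

Summing the geometric series below $L_1$ gives

$$N_1=\frac{\rho_1}{(R-1)W}\Big(L_1+1-\frac R{R-1}\Big)=\frac{1+O(k^{-3})}{W_+}\Big(L_1+1-\frac R{R-1}\Big).$$

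Thus $N_1\sim k$ and $H_{11}=L_1+1-N_1W_+\to R/(R-1)$. For $i=2,3$, the identity $\sum_x(r_i(x)-N_i)w(x)=0$ and (6.3) give

$$H_{i1}=\frac1s\sum_{x\le L_1}\big(N_i-\rho_i(x+1)\big)w(x)\sim\frac{\rho_ikR}{R-1}.$$

*The other columns.* Put $\Sigma:=\sum_{j<\nu}p^j=\bar\theta/\bar p$. Then (6.1) gives

$$kqH_{12}\to-\omega\Sigma,\qquad qH_{22}\to\omega(1-\bar p\Sigma)=\omega\theta,\qquad qH_{32}\to\omega(\Sigma-1-p\Sigma)=-\omega\theta.$$

Moreover $H_{i3}=1[i=3](L_3+1)-N_i$ and $w(L_3)=q\theta$. With $T:=\operatorname{diag}(k,1,1)$, it follows that

$$W\,TDT^{-1}\longrightarrow A:=\begin{pmatrix}R&-\omega\bar\theta&-\omega p\theta\\ R\bar p&\omega\bar p\theta&-\omega\bar pp\theta\\ Rp&-\omega\bar p\theta&\omega\bar pp\theta\end{pmatrix}.\tag{6.4}$$

*Verification of (E1).* By (6.4), for large $k$ the entries $D_{21},D_{31}$ are positive and $D_{12},D_{13}$ are negative. Since $\sum_iN_i=\mathcal N$ and $\rho(x)w_j(x)=w_j(x+1)$, (6.1) gives

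$$\sum_iH_{ij}=\sum_{x>L_j}(x-\mathcal N)w_j(x).$$

This is positive for $j=2,3$, because $\mathcal N<L_2$. Thus $D_{2j}+D_{3j}>-D_{1j}>0$.

*Verification of (E2).* The characteristic polynomial of $\Gamma A$ is $\chi(z)=z^3-e_1z^2+e_2z-e_3$, where

$$e_1=\gamma_1R+\omega\bar p\theta(\gamma_2+\gamma_3p),\qquad e_2=\gamma_1R\omega(\gamma_2\bar p+\gamma_3p\theta),\qquad e_3=\gamma_1\gamma_2\gamma_3R\omega^2\bar pp\theta.$$

All real roots of $\chi$ are positive. The condition (6.2) says exactly that $\chi(e_1)=e_1e_2-e_3<0$, so one root exceeds $e_1$. The other two have a negative sum, and are therefore non-real with negative real part. Since $T$ commutes with $\Gamma$, (6.4) gives (E2) for large $k$. □

## 7. Discussion of the non-convergence

Fix a system given by Lemma 6.1. Put $\eta^*:=(\delta,\delta,\delta)$ and $V:=N(\eta^*)$, with $\delta>0$ small enough that $\Gamma D(\eta^*)$ also has the property (E2). Write $b(\eta):=\Gamma(V-N(\eta))$. Complete solutions now refer to $G=-b$.

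**Theorem 7.1** *For every admissible $\{a_n\}$ and every initial condition, $P[\eta(n)\to\eta^*]=0$.*

The proof is postponed to Section 8. This local fact does not yet give (3.4), since the errors of an oscillation could average out. The next lemma shows that an oscillation must keep pressing on the faces $\eta_i=0$, and never on the faces $\eta_i=1$.

**Lemma 7.2** *If $\delta$ is small enough, there are a real-linear map $U:\mathbb R^3\to\mathbb C$ and constants $\beta,C>0$ with the following property. Every complete solution $\eta(\cdot)$ satisfies $\dot\eta=b(\eta)+\kappa$, where $\kappa_i\ge0$ and $\kappa_i=0$ when $\eta_i>0$. Moreover $u:=|U(\eta-\eta^*)|$ satisfies*

$$|\eta-\eta^*|\le Cu,\qquad\dot u\ge\tfrac12\beta u-C|\kappa|\quad\text{a.e.}\tag{7.1}$$

**Proof:** The constants in this proof do not depend on $\delta$. By Lemma 4.1, $N(\eta)-V=Dy+O(\delta)$, with $c\eta_j\le y_j\le C\eta_j$. Put $Z:=\eta_2/\gamma_2+\eta_3/\gamma_3$. Almost everywhere,

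$$\dot Z\le-\sum_{i\in\{2,3\}:\ \eta_i>0}\big(N_i(\eta)-V_i\big)\le-cZ+C\delta.$$

When both biases are positive, the last step uses (E1). When only $\eta_i$ is positive, it uses $D_{i1}>0$ and $D_{ii}>0$. Since $Z$ is bounded on $\mathbb R$, it follows that $Z\le C\delta$. Then $\dot\eta_1\le-c\eta_1+C\delta$, and so $\eta_1\le C\delta$.

Thus $z:=\eta-\eta^*$ satisfies $|z|\le C\delta$. For small $\delta$ the upper faces are never reached, which gives the stated form of $\kappa$. Along the solution,

$$b(\eta)=-\Gamma Dz+O(\delta|z|).\tag{7.2}$$

By (E2) there are linear coordinates $z_u=Uz$ in $\mathbb C$ and $z_s$ in $\mathbb R$ with the following property. The map $-\Gamma D$ multiplies $z_u$ by a number with real part $\beta>0$, and multiplies $z_s$ by $-\beta'<0$. Consider the cone $\mathcal C:=\{z\ne0:|z_u|\le\vartheta|z_s|\}$, with $\vartheta$ small and $\delta$ much smaller than $\vartheta$.

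On $\mathcal C$, $b=-\beta'z+O(\vartheta|z|)$. If the solution were in $\mathcal C$ with $\eta_i=0$, that is $z_i=-\delta$, then $b_i\ge(\beta'-C\vartheta)\delta>0$. So $\eta_i$ would have been negative just before, which is impossible. Hence $\dot\eta=b(\eta)$ near every time at which $z$ is in $\mathcal C$.

By (7.2), $\frac d{dt}|z_s|\le-\frac12\beta'|z_s|$ on $\mathcal C$, and $\frac d{dt}(|z_u|-\vartheta|z_s|)>0$ on its lateral boundary. A solution that meets $\mathcal C$ therefore lies in $\mathcal C$ at all earlier times, and is unbounded as $t\to-\infty$. So complete solutions avoid $\mathcal C$, which gives $|z|\le C|z_u|/\vartheta$. Inserting this in (7.2) gives the second bound in (7.1). □

**A proof of Theorem 3.2**

Fix $\delta$ as above, and a sample for which the conclusions of Lemmas 5.1-5.2 hold and $\eta(n)\not\to\eta^*$. By Theorem 7.1, almost every sample qualifies. All limit paths are complete solutions. If $\{\eta(n)\}$ had a limit, that limit would be a rest point and hence $\eta^*$. So it has no limit.

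Let $u_n:=|U(\eta(n)-\eta^*)|$. The first bound in (7.1) gives $\limsup u_n>0$. It also gives an $r>0$ such that $\kappa=0$ whenever $u<r$. Thus $u$ increases strictly along complete solutions while $0<u<r$.

Suppose that $\liminf u_n<r$. If $u_n$ converges, then $u$ is a constant in $(0,r)$ on every limit path, which is impossible. Otherwise choose

$$\liminf u_n<r'<r''<r\wedge\limsup u_n.$$

The interpolated path passes from $u=r''$ down to $u=r'$ infinitely often, and each passage takes a time bounded below. Shift to the last visit to $r''$ in each passage. This produces a limit path with $u(0)=r''$ and $u\le r''$ on an interval $[0,t']$ with $t'>0$, which is again impossible. Hence $\liminf u_n\ge r$, and (3.3) follows.

Every limit path now has $u\ge r$. Since $u$ is bounded, (7.1) gives $\int_0^T|\kappa|\ge cT-C$ for all $T>0$. Consequently, for a fixed large $T$,

$$\int_0^T\sum_i\big(N_i(\eta(t))-V_i\big)dt=\sum_i\frac1{\gamma_i}\Big(\int_0^T\kappa_i\,dt-\eta_i(T)+\eta_i(0)\Big)\ge c'T.$$

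Here $c'>0$ depends only on the system, $\Gamma$ and $\delta$. This holds for every limit path. Adding over consecutive windows of length $T$ and using Lemma 5.1 gives

$$\liminf_n\frac1{t_n}\sum_{k<n}a_kX(k+1)\ge V_1+V_2+V_3+c'.\tag{7.3}$$

Since $a_k$ is non-increasing, summation by parts writes the average in (7.3) as a convex combination of the Cesàro means of $X$. The weight of each fixed mean tends to zero, so (3.4) follows. By Fatou's lemma, (7.3) also holds for the expectations, and the same argument applies to them. □

## 8. A proof of Theorem 7.1

The proof follows the two-step escape argument of Pemantle [14]; see also [4]. It is given in full because the noise is Markovian and the step sizes may be irregular.

The stable manifold theorem states that a smooth vector field with a hyperbolic zero has a smooth, locally invariant manifold through that zero, tangent to the stable subspace. Take linear coordinates $(z_u,z_s)$ in $\mathbb C\times\mathbb R$, centred at $\eta^*$ and adapted to $-\Gamma D(\eta^*)$. The manifold is a graph $z_u=\psi(z_s)$ with $\psi(0)=\psi'(0)=0$. Put $\Phi:=z_u-\psi(z_s)$.

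The derivative $\Phi'b$ of $\Phi$ along $b$ vanishes where $\Phi=0$. It therefore equals $M\Phi$ for a continuous real $2\times2$ matrix function $M$. The matrix $M(\eta^*)$ is multiplication by a complex number with positive real part. Hence $\langle\Phi,M\Phi\rangle\ge0$ near $\eta^*$.

Apply (5.1) with $b_n=a_n$ to the vector $(X_1,X_2,X_3)$. Put $\tilde\eta(n):=\eta(n)-\Gamma e(n)$ and $\Phi_n:=\Phi(\tilde\eta(n))$. Let $\mathcal B$ be a small ball about $\eta^*$. For large $n$ with $\eta(n)$ in $\mathcal B$, there is no truncation, and Taylor's formula gives

$$\Phi_{n+1}=\Phi_n+a_nM(\tilde\eta(n))\Phi_n+a_n\zeta_{n+1}+O(\epsilon_n),\qquad\epsilon_n:=a_n-a_{n+1}+a_n^2.\tag{8.1}$$

Here $\zeta_{n+1}:=-\Phi'(\tilde\eta(n))\Gamma\xi(n+1)$ is a bounded martingale difference for the natural filtration $\{\mathbb F_n\}$.

**Lemma 8.1** *There are a word $y_0$, an integer $j$ and constants $c,c'>0$ such that $I_n:=1[Y(n)=Y(n+1)=y_0]$ satisfies $E[I_n|\mathbb F_{n-j}]\ge c'$ for $n\ge j$. If $\mathcal B$ is small enough, then $|\zeta_{n+1}|^2\ge cI_n$ for all large $n$ with $\eta(n)$ in $\mathcal B$.*

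**Proof:** If $Y(n)=Y(n+1)$, the Poisson equation gives $\xi_i(n+1)=X_i(n)-N_i(\eta(n))$. The vectors $(X_i-V_i)_i$ attached to the empty word and to the three one-letter words span $\mathbb R^3$. So one of these words, $y_0$, gives a vector outside the kernel of $\Phi'(\eta^*)\Gamma$. The second claim follows by continuity.

Since every $L_i\ge1$, the queue can empty, move to $y_0$ and stay there, in a fixed number of slots. The probability of this is bounded below, whatever the biases. □

Put $s_n^2:=\sum_{k\ge n}a_k^2$. Then $\liminf a_n/s_n=0$, for otherwise $s_n$ would decay geometrically and $\sum a_n$ would be finite. Let $n_0$ be large along a subsequence on which $a_n/s_n\to0$, and write $s:=s_{n_0}$. Then

$$a_{n_0}=o(s),\qquad\sum_{n\ge n_0}\epsilon_n=o(s).\tag{8.2}$$

Work conditionally on $\mathbb F_{n_0}$. Let $\sigma$ be the first $n\ge n_0$ with $\eta(n)$ outside $\mathcal B$. Let $\mathcal E:=[\sigma=\infty,\ \Phi_n\to0]$ and $\alpha:=P[\mathcal E^c]$. For a large constant $\Lambda$, let $\tau$ be the smaller of $\sigma$ and the first $n\ge n_0$ with $|\Phi_n|\ge\Lambda s$. The aim is to bound $\alpha$ from below.

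For $n_0\le n<\sigma$, take the inner product of (8.1) with $\Phi_n/|\Phi_n|$, read as $0$ if $\Phi_n=0$. This gives

$$|\Phi_{n+1}|\ge|\Phi_n|+a_n\big\langle\Phi_n/|\Phi_n|,\zeta_{n+1}\big\rangle-C\epsilon_n.$$

On $\mathcal E\cap[\tau<\infty]$, the martingale terms from $\tau$ onwards must sum to at most $-\Lambda s/2$. Their total variance is at most $Cs^2$. For large $\Lambda$, Chebyshev's inequality gives $P[\mathcal E\cap[\tau<\infty]]\le\frac12P[\tau<\infty]$. Hence

$$P[\tau<\infty]\le2\alpha.\tag{8.3}$$

If $\tau=n_0$, this already gives $\alpha\ge\frac12$. Otherwise $|\Phi_{n\wedge\tau}|\le(\Lambda+1)s$, and for $n_0\le n<\tau$, squaring (8.1) gives

$$E\big[|\Phi_{n+1}|^2-|\Phi_n|^2\,\big|\,\mathbb F_n\big]\ge a_n^2E\big[|\zeta_{n+1}|^2\,\big|\,\mathbb F_n\big]-Cs\epsilon_n.$$

The indicators $1[n<\tau]$ and $1[n-j<\tau]$ differ for at most $j$ values of $n$. Lemma 8.1 therefore gives

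$$E\sum_{n_0\le n<\tau}a_n^2I_n\ge c's^2P[\tau=\infty]-2ja_{n_0}^2.$$

On the other hand, $\Phi_{n\wedge\tau}\to0$ on $\mathcal E\cap[\tau=\infty]$. By (8.3), the complement of this event has probability at most $3\alpha$. Combining these facts with (8.2),

$$3\alpha(\Lambda+1)^2s^2\ge\limsup_nE|\Phi_{n\wedge\tau}|^2\ge cc'(1-2\alpha)s^2-o(s^2).$$

Thus $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$ and all large $n_0$ in the subsequence.

Finally, let $\mathcal E_k$ be the event that $\eta(n)$ lies in $\mathcal B$ for all $n\ge k$ and converges to $\eta^*$. Then $P[\mathcal E_k|\mathbb F_{n_0}]\le1-\alpha_0$ for arbitrarily large $n_0$. Lévy's zero-one law gives $P[\mathcal E_k]=0$, and the union over $k$ proves the theorem. □

## 9. Some remarks

The failure to find $\eta^*$ is not caused by the truncation in (3.1). Suppose that each source moves a real threshold $L_i+\eta_i$ freely across the integers. Near the target this recursion coincides with (3.1). By Theorem 7.1, applied from each fixed time onwards, it too converges to the target with probability zero. The failure is also robust to small changes in the rates, with the budgets adjusted accordingly, since (E1)-(E2) are open conditions.

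The example is qualitative. Its thresholds are large, its constant $c$ is small, and no attempt was made to optimize either. The limit set of the biases is not claimed to be a periodic orbit.

Theorem 3.1 provides a remedy that needs no model parameters and no exchange of measurements. It is enough to assign the step size exponents so that none is used more than twice. Theorem 3.2 shows that some such precaution is needed at every offered load above one. Whether any number of sources can share a time scale when $\lambda\le\mu$ remains open.

## REFERENCES

[1] M. Andrews and A. Slivkins, "Oscillations with TCP-like flow control in networks of queues," arXiv:0812.1321 (2008).

[2] M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econom. Behav.*, vol. 29, pp. 36-72 (1999).

[3] V. S. Borkar, "Stochastic approximation with two time scales," *Systems Control Lett.*, vol. 29, pp. 291-294 (1997).

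[4] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395-427 (1996).

[5] R. Combes, Z. Altman and E. Altman, "Coordination of autonomic functionalities in communications networks," arXiv:1209.1236 (2012).

[6] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, pp. 81-93 (1965).

[7] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer-Verlag, 1978.

[8] D. S. Leslie and E. J. Collins, "Convergent multiple-timescales reinforcement learning algorithms in normal form games," *Ann. Appl. Probab.*, vol. 13, pp. 1231-1251 (2003).

[9] D.-J. Ma and A. M. Makowski, "A simple problem of flow control II: Implementation of threshold policies via Stochastic Approximations," Report SRC TR 87-100, University of Maryland (1987).

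[10] D.-J. Ma, A. M. Makowski and A. Shwartz, "Stochastic approximations for finite-state Markov chains," *Stochastic Process. Appl.*, vol. 35, pp. 27-45 (1990).

[11] M. Métivier and P. Priouret, "Applications of a Kushner and Clark lemma to general classes of stochastic algorithms," *IEEE Trans. Inform. Theory*, vol. 30, pp. 140-150 (1984).

[12] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, pp. 556-567 (2000).

[13] C. Olech, "On the global stability of an autonomous system on the plane," *Contributions to Differential Equations*, vol. 1, pp. 389-400 (1963).

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698-712 (1990).

[15] A. Tall, R. Combes, Z. Altman and E. Altman, "Distributed coordination of self-organizing mechanisms in communication networks," arXiv:1309.5067 (2013).
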